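# A Spectral Threshold for Dimension-Independent Convergence of the Li–Fukushima DFP Method for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Fukushima proved that a Gauss-Newton based DFP method with a derivative-free line search converges globally for symmetric equations in $R^n$ whose Jacobian is bounded, uniformly nonsingular and Lipschitz continuous. We study how far this result can be made independent of $n$. The answer involves an explicit number $K_*>2$ determined by the line search constants $\sigma_1,\sigma_2$. For all admissible parameters and every $n\ge2$, we construct a positive definite linear system with condition number at most $\sqrt{K_*}$ on which the method, started from $B_0=I$ and a sufficiently large residual, makes arbitrarily little relative progress in $n-1$ iterations. In $\ell^2$, for a class of line search tolerances including the geometric and power sequences, the method can converge to a point that is not a solution. This happens for the gradient $F$ of a uniformly convex function with Lipschitz Hessian, with $\|\nabla F B_0^{-1}\nabla F\|$ arbitrarily close to $K_*$. If $\sigma_1\le1/7$, the constant $K_*$ is exact. In that case, under the above conditions on the Jacobian, the method converges globally in any Hilbert space provided that the essential spectrum of $\nabla F B_0^{-1}\nabla F$ lies below $K_*$.

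**Key words:** Symmetric equations, DFP method, derivative-free line search, lower bound, Hilbert space, essential spectrum.

**AMS Subject Classification:** 65H10, 65J15, 90C53

**Running Title:** A Spectral Threshold for DFP Method

## 1 Introduction

This paper is concerned with the equation

$$F(x)=0,\qquad x\in X, \tag{1.1}$$

in a real Hilbert space $X$, where the derivative $\nabla F(x)$ is symmetric at every point. Discretized boundary value problems are a standard source of such equations. For them it matters whether a convergence theorem in $R^n$ holds uniformly as $n$ grows.

Global convergence of DFP method depends delicately on the line search. For uniformly convex minimization it holds with exact searches [11], and with Wolfe searches if the steps are summable [17]. Liu, Wang, Wen, Yuan and Zhang [9] recently showed that it can fail under the strong Wolfe conditions. In their examples the Hessian is not Lipschitz continuous and the iterates travel an infinite distance. For (1.1) with $X=R^n$, Li and Fukushima [8] designed a line search that forces this distance to be finite, and deduced global and superlinear convergence of a DFP counterpart of their Gauss-Newton based BFGS method [7].

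The proof in [8] obtains global convergence from the Dennis–Moré condition [2], which rests on an estimate in the Frobenius norm. That estimate is generally unavailable in infinite dimensions. Examples of Stoer [16] show that rank-two methods can lose superlinear convergence there, and Griewank [4] related the local rate of secant methods to the essential norm of the initial error; see also [6]. In these works only the rate is at stake. For quadratic functions, DFP method still converges in Hilbert space with exact searches [5], and with unit steps and a sufficiently large initial matrix it has a linear rate independent of $n$ [15]. Powell's examples of slow convergence [12] are two-dimensional and rely on an ill-conditioned initial matrix. One might therefore expect the global convergence theorem of [8] to hold in any dimension.

We show that it does so only up to a threshold. Let $B_0$ be the initial matrix and $\sigma_1,\sigma_2$ the line search constants. We define an explicit number $K_*=K_*(\sigma_1,\sigma_2)$ and prove the following.

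* For all admissible parameters, there are linear systems in $R^n$ with $I\preceq\nabla F\preceq\sqrt{K_*}\,I$ on which the method, with $B_0=I$, needs at least $n$ iterations to halve a sufficiently large residual (Theorem 4.1).
* For every $K>K_*$, under a regularity condition on the line search tolerances, the method can converge to a nonsolution in $\ell^2$ although $\|\nabla F B_0^{-1}\nabla F\|\le K$ and $\nabla F$ is Lipschitz continuous and uniformly close to $I$ (Theorem 4.2).
* If $\sigma_1\le1/7$, the constant cannot be lowered in either result. When the assumptions of [8] hold on all of $X$, the method converges globally if the essential spectrum of $\nabla F B_0^{-1}\nabla F$ lies below $K_*$ (Theorem 5.1). For linear systems, the worst-case number of iterations jumps from $O(1)$ to order $n$ exactly at $K_*$ (Corollary 5.1).

Both directions come from one identity describing the action of DFP update on a resolvent. The examples are built on an explicit fixed point of this action, given by a tridiagonal operator. Starting from it, the update keeps producing new descent directions, but all have the same length and slope, and the line search accepts only negligible steps along them.

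Section 2 recalls the method and defines $K_*$. Section 3 contains the assumptions and the properties of the update that we need. The examples are constructed in Section 4, convergence below the threshold is proved in Section 5, and Section 6 lists what is left open.

## 2 DFP Method and the Threshold

We write $u^Tv$ for the inner product of $X$ and $uv^T$ for the operator $x\mapsto(v^Tx)u$. All operators are bounded. Positive definite operators are symmetric and have bounded inverses. We put $F_k=F(x_k)$ and state the method of [8] in terms of $H_k=B_k^{-1}$.

**Algorithm 1**

**Step 0.** Fix $\rho\in(0,1)$, $\lambda_{-1}>0$, positive $\sigma_1,\sigma_2$ with $\sigma_1+\sigma_2<1$, and positive tolerances $\epsilon_k$ with finite sum $\epsilon$. Such parameters are called admissible. Take $x_0\in X$ and a positive definite $H_0=B_0^{-1}$, and set $k=0$.

**Step 1.** Stop if $F_k=0$. Otherwise set $q_k=\lambda_{k-1}^{-1}(F(x_k+\lambda_{k-1}F_k)-F_k)$ and $p_k=-H_kq_k$.

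**Step 2.** Take as $\lambda_k$ the first of the numbers $\lambda=1,\rho,\rho^2,\ldots$ for which

$$\|F(x_k+\lambda p_k)\|-\|F_k\|+\sigma_1\lambda\|F_k\|+\sigma_2\|F(x_k+\lambda p_k)-F_k\|\le\epsilon_k. \tag{2.1}$$

**Step 3.** Set $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=F(x_k+F_{k+1}-F_k)-F_k$.

**Step 4.** If $y_k^Ts_k>0$, set

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{y_k^Ts_k},$$

and otherwise keep $H_{k+1}=H_k$. Increase $k$ by one and return to Step 1.

Every iteration satisfies

$$\|F_{k+1}\|\le(1-\sigma_1\lambda_k)\|F_k\|+\epsilon_k. \tag{2.2}$$

For positive definite $T$ and $u\ne0$, let

$$D(T,u)=T-\frac{Tuu^TT}{u^TTu}+\frac{uu^T}{\|u\|^2}.$$

This is the update with $y=s=u$, and it is unchanged when $u$ is rescaled. If $F$ is affine with symmetric nonsingular derivative $A$, then $q_k=AF_k$ and $y_k=A^2s_k$. In terms of $T_k=AH_kA$, the algorithm then reads

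$$F_{k+1}=F_k-\lambda_kT_kF_k,\qquad T_{k+1}=D(T_k,T_kF_k). \tag{2.3}$$

To a positive definite $T$ and a unit vector $g$ we attach the numbers

$$a=g^TTg,\qquad r=\|Tg\|,\qquad c=a/r\in(0,1],\qquad t=a/r^2. \tag{2.4}$$

In (2.3), take $T=T_k$ and $g=F_k/\|F_k\|$. The right derivative of the left-hand side of (2.1) at $\lambda=0$ is then $\|F_k\|(\sigma_1+\sigma_2r-a)$. When this is nonnegative, a step can be accepted only because of the tolerance $\epsilon_k$. The question is whether the update must eventually make it negative.

For $0<c<1$, define

$$\Delta(c)=\sigma_1+\sigma_2\frac{2-c^2}{c}-(2-c^2),\qquad K(c)=1+\Big(\frac{1+\sqrt{1-c^2}}{1-\sqrt{1-c^2}}\Big)^2.$$

**Lemma 2.1** *The function $\Delta$ has exactly one zero $c_*$ in $(0,1)$ and is positive on $(0,c_*)$. The function $K(c)$ decreases from $\infty$ to $2$, and*

$$\frac{4(K(c)-1)}{K(c)^2}=\Big(\frac{c^2}{2-c^2}\Big)^2. \tag{2.5}$$

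**Proof** The function $-c\Delta(c)/(2-c^2)=c-\sigma_2-\sigma_1c/(2-c^2)$ is concave on $[0,1]$, negative at $0$ and positive at $1$. This gives the first assertion. With $\omega=\sqrt{1-c^2}$ we have $K(c)=2(2-c^2)/(1-\omega)^2$ and $K(c)-1=(1+\omega)^2/(1-\omega)^2$, which gives the rest. □

The threshold is

$$K_*=K(c_*).$$

For example, $\sigma_1=0.085$ and $\sigma_2=0.75$ give $c_*=0.8$ and $K_*=17$. As $\sigma_1,\sigma_2\to0$ we have $K_*\sim16/\sigma_2^4$, while $K_*\to2$ as $\sigma_2\to1$.

## 3 Assumptions and Preliminary Lemmas

We use the hypotheses of [8], imposed on the whole space.

**Assumption A:** (i) $F:X\to X$ is continuously differentiable, $\nabla F(x)$ is symmetric, and $m\|p\|\le\|\nabla F(x)p\|\le M\|p\|$ for all $x,p\in X$, where $0<m\le M$.

(ii) $\nabla F$ is Lipschitz continuous on $X$.

The Hadamard–Lévy theorem (see [10]) states that a $C^1$ map of a Banach space whose derivatives have uniformly bounded inverses is a diffeomorphism. Hence (1.1) has exactly one solution, and $\|F(x)-F(y)\|\ge m\|x-y\|$.

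For a symmetric operator $T$ and $j\ge1$, put

$$\theta_j(T)=\max\Big\{1,\ \sup_{\dim E=j}\ \min_{v\in E,\ \|v\|=1}v^TTv\Big\},$$

with $\theta_j(T)=1$ if $j>\dim X$. By the min-max principle [14, Section XIII.1], the suprema list the eigenvalues above the essential spectrum in decreasing order, followed by the top of the essential spectrum if these eigenvalues run out. Thus $\lim_j\theta_j(T)$ is the larger of $1$ and the top of the essential spectrum, and is unaffected by perturbations of finite rank. In finite dimensions the essential spectrum is empty and this limit is $1$.

The first lemma is a form of Fletcher's eigenvalue monotonicity property [3].

**Lemma 3.1** *Let $T_+=D(T,u)$ and let $P$ be the orthogonal projector onto $u^\perp$. Then $T_+u=u$,*

$$T_+^{-1}=PT^{-1}P+uu^T/\|u\|^2, \tag{3.1}$$

*and $\theta_j(T_+)\le\theta_j(T)$, $\theta_j(T_+^{-1})\le\theta_j(T^{-1})$ for every $j$.*

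**Proof** The two identities are the secant equation and the usual product form of DFP formula. Suppose that $v^TT_+v\ge\theta\|v\|^2$ on a subspace $E$, with $\theta>1$. For $v\in E$,

$$(Pv)^TT(Pv)\ge(Pv)^TT_+(Pv)\ge\theta\|Pv\|^2+(\theta-1)\|v-Pv\|^2.$$

So $P$ is injective on $E$, and the Rayleigh quotient of $T$ is at least $\theta$ on $PE$. The same argument applies to the inverses, whose quadratic forms agree on $u^\perp$ by (3.1). □

The next lemma describes an iteration with an infinitesimal steplength, in which the operator changes but the residual does not. For a pair $(T,g)$ as in (2.4) and real $z$ outside the spectrum of $T$, put $u=Tg$ and

$$N(z)=u^T(T-z)^{-1}u,\qquad U(z)=a-N(z)=z\,g^TT(z-T)^{-1}g.$$

**Lemma 3.2** *Let $T_+=D(T,Tg)$, and let $U_+$ be the function $U$ of the pair $(T_+,g)$. If $z\neq0$ lies in the spectrum of neither $T$ nor $T_+$, then $r^2+zN(z)\ne0$ and*

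$$U_+(z)-U(z)=\frac{c^2z}{z-1}+\frac{zN(z)^2}{r^2+zN(z)}. \tag{3.2}$$

*Moreover,*

$$T_+^{-1}g-T^{-1}g=\frac{(a+c^2-1)u-ag}{r^2},\qquad g^TT_+^{-1}g-g^TT^{-1}g=c^2\Big(1+t-\frac2a\Big). \tag{3.3}$$

**Proof** Put $v=Tu$ and $T'=T-vv^T/u^Tv$. Then $T'u=0$ and $T_+=T'+uu^T/r^2$. Therefore $T'-z$ is invertible and

$$U_+(z)=z\,g^TT'(z-T')^{-1}g+\frac{c^2z}{z-1}.$$

We have $g^T(T-z)^{-1}v=N(z)$. The identity $T^2(T-z)^{-1}=T+z+z^2(T-z)^{-1}$ gives

$$v^T(T-z)^{-1}v=u^Tv+z(r^2+zN(z)). \tag{3.4}$$

By the Sherman–Morrison formula, whose denominator is nonzero because $T'-z$ is invertible,

$$g^T(T'-z)^{-1}g-g^T(T-z)^{-1}g=-\frac{N(z)^2}{z(r^2+zN(z))}.$$

Since $zT(z-T)^{-1}=-z-z^2(T-z)^{-1}$, and likewise for $T'$, we obtain (3.2).

Next, $Pg=g-tu$, so (3.1) gives $T_+^{-1}g=P(T^{-1}g-tg)+tu$. As $u^T(T^{-1}g-tg)=1-c^2$, this is the first identity in (3.3). Its inner product with $g$ is the second. □

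The last lemma of this section reduces a nonlinear problem asymptotically to (2.3). It is a bounded deterioration argument in the spirit of [1, 8], applied to the numbers $\theta_j$ instead of the Frobenius norm.

**Lemma 3.3** *Let Assumption A hold, and suppose that Algorithm 1 does not stop. Then $\{x_k\}$ converges to a point $\bar x$, and $\lambda_{k-1}\|F_k\|\to0$. Put $J=\nabla F(\bar x)$. For large $k$ there are positive definite operators $A_k\to J^2$ such that*

$$T_k=A_k^{1/2}H_kA_k^{1/2},\qquad g_k=\frac{A_k^{-1/2}q_k}{\|A_k^{-1/2}q_k\|},\qquad T_k^+=D(T_k,T_kg_k)$$

*have the following properties.*

*(i) The spectra of $T_k$ and $T_k^+$ lie in a fixed interval $[\mu,\Lambda]\subset(0,\infty)$, and $\|T_{k+1}-T_k^+\|\to0$.*

*(ii) For each $j$, the sequences $\theta_j(T_k)$ and $\theta_j(T_k^+)$ have a common limit $\bar\theta_j$, and $\lim_j\bar\theta_j\le\lim_j\theta_j(JH_0J)$.*

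**Proof** As in [8], summation of (2.1) gives

$$\sigma_1\sum_k\lambda_k\|F_k\|+\sigma_2m\sum_k\|s_k\|\le\|F_0\|+\epsilon.$$

Together with (2.2), this proves the first assertion. Note that $\|q_k\|\ge m\|F_k\|>0$, so $s_k\neq0$.

By Assumption A, the vector $d_k=y_k-\nabla F(x_k)^2s_k$ has norm $O(\|s_k\|^2)$. Set

$$A_k=\nabla F(x_k)^2+\frac{d_ks_k^T+s_kd_k^T}{\|s_k\|^2}-\frac{(d_k^Ts_k)s_ks_k^T}{\|s_k\|^4}.$$

Then $A_ks_k=y_k$, $A_k\to J^2$ in norm, and $\sum\|A_{k+1}-A_k\|<\infty$. For large $k$, the operator $A_k$ is positive definite and the update is performed. Since $A_k^{1/2}s_k$ is a multiple of $T_kg_k$, we have $T_k^+=A_k^{1/2}H_{k+1}A_k^{1/2}$.

There are summable $\nu_k\ge0$ with $(1+\nu_k)^{-1}A_k\preceq A_{k+1}\preceq(1+\nu_k)A_k$. After a change of variable, the Rayleigh quotients of $T_k^+$ and $T_{k+1}$ are $v^TH_{k+1}v/v^TA_k^{-1}v$ and $v^TH_{k+1}v/v^TA_{k+1}^{-1}v$. Hence Lemma 3.1 yields

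$$\theta_j(T_{k+1})\le(1+\nu_k)\theta_j(T_k^+)\le(1+\nu_k)\theta_j(T_k),$$

and the same holds for the inverses. The case $j=1$ gives the spectral bounds in (i), and then $A_k\to J^2$ gives $\|T_{k+1}-T_k^+\|\to0$. The inequalities also show that the common limits $\bar\theta_j$ exist and satisfy $\bar\theta_j\le\theta_j(T_k)\prod_{i\ge k}(1+\nu_i)$.

Since $H_k-H_0$ has finite rank, $\lim_j\theta_j(T_k)=\lim_j\theta_j(A_k^{1/2}H_0A_k^{1/2})$. As $k\to\infty$, the last operator converges in norm to $|J|H_0|J|$, where $|J|=(J^2)^{1/2}$. This limit is orthogonally similar to $JH_0J$, and (ii) follows. □

## 4 Stagnation and Nonconvergence of DFP Method

Fix $c\in(0,1)$ and put

$$\omega=\sqrt{1-c^2},\qquad a=2-c^2=1+\omega^2,\qquad r=a/c.$$

Then $\sigma_1+\sigma_2r-a=\Delta(c)$. In $\ell^2$, with standard basis $e_1,e_2,\ldots$, define

$$S_0=\frac{a}{c^4}\begin{pmatrix}a&-2\omega&&\\-2\omega&2a&-2\omega&\\&-2\omega&2a&\ddots\\&&\ddots&\ddots\end{pmatrix},\qquad g=c\begin{pmatrix}1\\ \omega\\ \omega^2\\ \vdots\end{pmatrix}.$$

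The vector $g$ has norm one. Keeping it fixed, generate

$$u_k=S_kg,\qquad S_{k+1}=D(S_k,u_k).$$

**Lemma 4.1** *For all $k\ge0$ and $l\ge k$,*

$$I\preceq S_k\preceq K(c)I,\qquad g^Tu_k=a,\qquad\|u_k\|=r,\qquad\Big\|\sum_{j=k}^{l}(u_j-ag)\Big\|\le2r^2. \tag{4.1}$$

**Proof** Since $a^2-c^4=4\omega^2$,

$$c^4\,v^T(S_0-I)v=\sum_{j\ge1}(2\omega v_j-av_{j+1})^2\ge0.$$

The absolute row sums of $S_0$ are at most $a(2a+4\omega)/c^4=K(c)$. So the operator bounds hold for $k=0$, and by Lemma 3.1 for all $k$. Multiplication gives $S_0g=re_1$, which proves the next two relations for $k=0$.

Let $N_k,U_k$ be the functions attached to $(S_k,g)$, and let $z<0$. Put $\alpha=a^2/c^4$. The diagonal of $S_0$ is $(\alpha,2\alpha,2\alpha,\ldots)$, and its off-diagonal entries have square $\alpha(\alpha-1)$. Delete the first row and column of $S_0-z$, and let $G$ be the leading entry of the inverse of the remaining operator. Schur complements give

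$$\frac1G=2\alpha-z-\alpha(\alpha-1)G,\qquad\frac{r^2}{N_0(z)}=\alpha-z-\alpha(\alpha-1)G.$$

With $\zeta=z+r^2/N_0(z)$, these equations read $1/G=\alpha-z+\zeta$ and $\alpha-\zeta=\alpha(\alpha-1)G$. Eliminating $G$, we find $\zeta(\zeta-z)=\alpha(1-z)$. Consequently,

$$\frac{zN_0(z)^2}{r^2+zN_0(z)}=\frac{zr^2}{\zeta(\zeta-z)}=\frac{c^2z}{1-z}. \tag{4.2}$$

Suppose that $U_k=U_0$ on the negative axis. As $z\to-\infty$, we have $U_k(z)\to g^Tu_k$ and $zN_k(z)\to-\|u_k\|^2$. It follows that $g^Tu_k=a$, $N_k=N_0$ and $\|u_k\|=r$. By (4.2), the right-hand side of (3.2) vanishes, so $U_{k+1}=U_0$. This completes the induction.

Finally $a+c^2=2$, so (3.3) becomes $u_j-ag=r^2(S_{j+1}^{-1}g-S_j^{-1}g)$. The sum in (4.1) telescopes, and $\|S_j^{-1}g\|\le1$. □

**Lemma 4.2** *Let $n\ge2$, and let $\hat S_k$ be the compression of $S_k$ to the $n$-dimensional space $X_n=\mathrm{span}\{g,e_1,\ldots,e_{n-1}\}$. Then $\hat S_kg=u_k$ for $k\le n-2$, and $\hat S_{k+1}=D(\hat S_k,u_k)$ for $k\le n-3$.*

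**Proof** Let $E_j=\mathrm{span}\{e_1,\ldots,e_j\}$. If $S_k-S_0$ has range in $E_{k+1}$, then $u_k\in E_{k+1}$ and $S_ku_k\in E_{k+2}$, because $S_0$ is tridiagonal and $S_0g=re_1$. Hence $S_{k+1}-S_0$ has range in $E_{k+2}$. By induction, $u_k\in X_n$ for $k\le n-2$ and $S_ku_k\in X_n$ for $k\le n-3$. Both assertions follow. □

We can now prove the lower bound for linear systems.

**Theorem 4.1** *Let admissible parameters, $n\ge2$ and $\eta\in(0,1)$ be given. There are a symmetric $n\times n$ matrix $A$ with $I\preceq A\preceq\sqrt{K_*}\,I$ and a unit vector $g$ with the following property. For all sufficiently large $R$, Algorithm 1 applied to $F(x)=Ax+Rg$ with $x_0=0$ and $B_0=I$ satisfies*

$$\|F_k\|\ge(1-\eta)\|F_0\|,\qquad k=0,1,\ldots,n-1.$$

**Proof** Take $c=c_*$, identify $X_n$ with $R^n$, and let $A=\hat S_0^{1/2}$. In the notation of (2.3), we show that $(T_k,F_k/R)\to(\hat S_k,g)$ and $\lambda_k\to0$ as $R\to\infty$, for every $k\le n-2$.

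The first relation holds for $k=0$. Assume it for some $k\le n-2$, and let $\lambda\in[0,1]$ be a limit point of $\lambda_k$ as $R\to\infty$. Dividing (2.1) by $R$ and passing to the limit, we get

$$\|g-\lambda u_k\|-1+\lambda(\sigma_1+\sigma_2r)\le0.$$

Since $c<1$, the vector $u_k$ is not parallel to $g$. If $\lambda>0$, then $\|g-\lambda u_k\|>g^T(g-\lambda u_k)=1-\lambda a$, so the left-hand side exceeds $\lambda\Delta(c_*)=0$. This is impossible, and hence $\lambda_k\to0$.

By (2.3) and Lemma 4.2, $F_{k+1}/R\to g$, and $T_{k+1}\to\hat S_{k+1}$ if $k\le n-3$. Thus $\|F_k\|/\|F_0\|\to1$ for all $k\le n-1$. □

The directions themselves are good. In (2.3) we have $I\preceq T_k\preceq K_*I$ whatever the steplengths, so the constant steplength $1/K_*$ would multiply the residual norm by at most $1-1/K_*$ at every iteration.

To obtain an infinite run, we cancel the effect of the positive steplengths by a small nonlinearity. It is a sum of disjointly supported corrections to $\frac12\|x\|^2$, a device also used in [9]. Here the corrections are placed at the finite difference points of Step 1. We assume that

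$$\inf_k\Big(\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\Big)>0. \tag{4.3}$$

This holds for every decreasing geometric sequence and for $\epsilon_k=\epsilon_0(k+1)^{-p}$ with $p>1$.

**Theorem 4.2** *Let the parameters be admissible and satisfy (4.3), and let $K>K_*$ and $\eta\in(0,1)$. There are a $C^2$ function $f$ on $\ell^2$, a point $x_0$ and a positive definite $B_0$ such that $F=\nabla f$ satisfies, for all $x,y$,*

$$\|\nabla F(x)-I\|\le\eta,\qquad\|\nabla F(x)-\nabla F(y)\|\le\eta\|x-y\|,\qquad\|\nabla F(x)B_0^{-1}\nabla F(x)\|\le K,$$

*and Algorithm 1 converges to a point $\bar x$ with $\|F(\bar x)\|\ge(1-\eta)\|F_0\|>0$. Along this run, $I\preceq H_k\preceq KI$.*

**Proof** Choose $c<c_*$ with $K(c)<K$, and put $\Delta=\Delta(c)>0$ and $H_0=S_0$. Let $R$ be large. The constants $C,C_1$ and those implied by $O(\cdot)$ depend only on $c$ and the parameters of the algorithm.

*The steplengths.* Given $\gamma_0\in[R,2R]$, define recursively

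$$\lambda_k=\max\{\rho^i:\ i\in\mathbb Z,\ \Delta\gamma_k\rho^i\le\epsilon_k\},\qquad\tau_k=\lambda_k\gamma_k,\qquad\gamma_{k+1}=\gamma_k-a\tau_k.$$

Since $\tau_k\le\epsilon_k/\Delta$, for large $R$ we have $\gamma_k\ge\gamma_0-a\epsilon/\Delta\ge R/2$ and

$$\lambda_k\le\frac{2\epsilon_k}{\Delta R}<\min\{1/a,\lambda_{-1}\}. \tag{4.4}$$

Let $\kappa_0$ be the infimum in (4.3). For large $R$,

$$\frac{\epsilon_{k+1}}{\epsilon_k}\le\frac1{1+\kappa_0\epsilon_k}\le1-\frac{\kappa_0\epsilon_k}{1+\kappa_0\epsilon_0}\le1-a\lambda_k=\frac{\gamma_{k+1}}{\gamma_k}.$$

Thus $\epsilon_k/\gamma_k$ is nonincreasing, and so are $\lambda_k$ and $\tau_k$.

*The iterates.* Put

$$w_k=\sum_{j\ge k}\tau_j(u_j-ag),\qquad x_k=\gamma_kg+w_k.$$

Then $x_{k+1}=x_k-\tau_ku_k$ and $g^Tw_k=0$. Summation by parts, (4.1) and the monotonicity of $\tau_j$ give

$$\|w_k\|\le2r^2\tau_k,\qquad\|x_k\|=\gamma_k+O(\lambda_k\tau_k). \tag{4.5}$$

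*The function.* Put $z_k=(1+\lambda_{k-1})x_k$ and $\varrho_k=\frac12\omega^2\lambda_{k-1}\gamma_k$. We have $g^Tz_k-\gamma_k=\lambda_{k-1}\gamma_k\ge2\varrho_k$. For $k\ge1$, since $a=1+\omega^2$,

$$\gamma_{k-1}-g^Tz_k=\lambda_{k-1}(a\gamma_{k-1}-\gamma_k)\ge2\varrho_k.$$

So the closed ball of radius $\varrho_k$ about $z_k$ lies in the slab $\gamma_k<g^Tx<\gamma_{k-1}$, where $\gamma_{-1}=\infty$. These balls are disjoint and contain no $x_j$.

Fix $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$f(x)=\frac12\|x\|^2+\sum_{k\ge0}f_k(x),\qquad f_k(x)=-\lambda_{k-1}\,\chi\Big(\frac{\|x-z_k\|^2}{\varrho_k^2}\Big)\,w_k^T(x-z_k).$$

For $0\le i\le3$, the $i$th derivative of $f_k$ has norm at most $C\lambda_{k-1}\|w_k\|\varrho_k^{1-i}$. By (4.5) and $\lambda_k\le\lambda_{k-1}$,

$$\|\nabla f_k\|\le C\lambda_{k-1}\tau_k,\qquad\|\nabla^2f_k\|\le C\lambda_k,\qquad\|\nabla^3f_k\|\le C/R. \tag{4.6}$$

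The series converges uniformly with its first two derivatives, because $\sum\lambda_k<\infty$. As the supports are disjoint, $\|\nabla F-I\|\le C/R$, and the Hessians of all partial sums have Lipschitz constant $C/R$. The same is then true of $\nabla F$. The three bounds in the theorem therefore hold for large $R$. Furthermore,

$$F(x_k)=x_k,\qquad F(z_k)=z_k-\lambda_{k-1}w_k=x_k+\lambda_{k-1}\gamma_kg. \tag{4.7}$$

*The line search.* Let $\phi_k(\lambda)$ be the left-hand side of (2.1) at $x_k$ with $p_k=-\gamma_ku_k$. For $0<\lambda\le1$, the trial point $x=x_k+\lambda p_k$ has $g^Tx=\gamma_k-a\lambda\gamma_k<\gamma_k$. It can thus belong to the support of $f_j$ only if $j>k$, and (4.6) gives $\|F(x)-x\|\le C\lambda_k\tau_k$. Using $\|x\|\ge g^Tx$ and (4.5), we obtain the first of the estimates

$$\phi_k(\lambda)\ge\Delta\lambda\gamma_k-C_1\lambda_k\tau_k,\qquad\phi_k(\lambda_k)\le\Delta\tau_k+C_1\lambda_k\tau_k. \tag{4.8}$$

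The second follows from (4.5) for $k$ and $k+1$. The constant $C_1$ is independent of $k$, $R$ and $\gamma_0$.

We next choose $\gamma_0$ so that these error terms never affect the outcome of the test. Put $\vartheta_k=4C_1\epsilon_k/(\Delta^2R)$, which is at most $1$ for large $R$. We claim that some $\gamma_0\in[R,2R]$ satisfies

$$\mathrm{dist}\Big(\log\frac{\epsilon_k}{\Delta\gamma_k},\ \mathbb Z\log\rho\Big)\ge\vartheta_k\qquad\text{for all }k. \tag{4.9}$$

By induction on $k$, the ratio $\gamma_k/\gamma_0=\prod_{j<k}(1-a\lambda_j)$ is a nondecreasing function of $\gamma_0$, and $\lambda_k$ is a nonincreasing one. Hence the map $\log\gamma_0\mapsto\log\gamma_k$ does not decrease distances. The values of $\log\gamma_k\in[\log(R/2),\log(2R)]$ that violate (4.9) are covered by at most $C$ intervals of length $2\vartheta_k$. The preimage of each has diameter at most $2\vartheta_k$. So the excluded values of $\log\gamma_0$ have total measure $O(\sum\vartheta_k)=O(1/R)<\log2$, which proves the claim.

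For such a $\gamma_0$, we have $\Delta\tau_ke^{\vartheta_k}\le\epsilon_k\le\rho^{-1}\Delta\tau_ke^{-\vartheta_k}$. Also $C_1\lambda_k/\Delta\le\vartheta_k/2$ by (4.4). Therefore

$$\tau_k(\Delta+C_1\lambda_k)\le\epsilon_k<\rho^{-1}\tau_k(\Delta-C_1\lambda_k).$$

By (4.8), the test (2.1) accepts $\lambda_k$ and rejects every larger trial value.

*The run.* Suppose that the algorithm has reached $x_k$ with $H_k=S_k$ and previous steplength $\lambda_{k-1}$. By (4.7), $q_k=\gamma_kg$ and $p_k=-\gamma_ku_k$. The line search returns $\lambda_k$, so the next iterate is $x_{k+1}$. Again by (4.7), $y_k=s_k=-\tau_ku_k$, whence $H_{k+1}=S_{k+1}$.

Thus the algorithm generates our sequence, which converges to $\bar x=(\lim\gamma_k)g$. We have $\|F(\bar x)\|=\lim\gamma_k\ge\gamma_0-a\epsilon/\Delta$, while $\|F_0\|=\gamma_0+O(1/R)$. Taking $R$ large completes the proof. □

**Remark** In Theorem 4.1 the required size of $R$ depends on $n$. This dependence disappears if a small nonlinearity is allowed and (4.3) holds. Repeat the last proof in $X_n$ with $H_0=\hat S_0$, truncating the sums that define $w_k$ and $f$ at the index $n-2$. All estimates are unchanged, and Lemma 4.2 justifies the iterations $k\le n-2$. The resulting problems in $R^n$ satisfy $\|F_k\|\ge(1-\eta)\|F_0\|$ for $k\le n-1$. Yet $\|F_0\|$, $\|B_0\|$, $\|B_0^{-1}\|$ and the constants in Assumption A are bounded independently of $n$.

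## 5 Global Convergence below the Threshold

In this section $\sigma_1\le1/7$. We construct a bounded potential that decreases by a fixed amount whenever the steplength is small. Put $t_*=c_*^2/(2-c_*^2)\in(0,1)$.

**Lemma 5.1** *There is a constant $\beta\ge2$ such that*

$$\Psi(h,t)=1-\frac{t_*^2}{t^2}+\beta(1+t-2h)$$

*satisfies $\Psi(1/a,a/r^2)\le0$ whenever $0<a\le r$ and $a\le\sigma_1+\sigma_2r$.*

**Proof** Put $h=1/a$, $c=a/r$ and $t=a/r^2=hc^2$. The constraints say that $c\le1$ and $c(1-\sigma_1h)\le\sigma_2$. Thus $t\le h$, and if $\sigma_1h<1$, then also

$$t\le\psi(h):=\frac{\sigma_2^2h}{(1-\sigma_1h)^2}.$$

For any $\beta>0$, the function $\Psi$ increases with $t$. Let $h_1=\min\{3/2,(1-\sigma_2)/\sigma_1\}>1$.

First let $0<h\le h_1$. Here $\psi(h)\le h$ and $p:=\sigma_1h\le3/14$. Differentiation gives

$$\psi'=\frac\psi h\cdot\frac{1+p}{1-p}\le\frac{17}{11},\qquad\frac{\psi\psi''}{\psi'^2}=2-\frac2{(1+p)^2}\le\frac{186}{289}. \tag{5.1}$$

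Put $v=1-t_*^2/\psi^2$ and $w=2h-1-\psi$, so that $\Psi(h,\psi(h))=v-\beta w$. Both $v'$ and $w'$ are positive, and $2t_*^2w'/v'=2\psi^3/\psi'-\psi^3$. By (5.1),

$$\Big(\frac{2\psi^3}{\psi'}-\psi^3\Big)'=\psi^2\Big(6-\frac{2\psi\psi''}{\psi'^2}-3\psi'\Big)\ge\psi^2\Big(6-\frac{372}{289}-\frac{51}{11}\Big)>0.$$

So $w'/v'$ is increasing.

At $h_*=1/(2-c_*^2)<1$, the equation $\Delta(c_*)=0$ gives $\psi(h_*)=t_*=2h_*-1$. Hence $v(h_*)=w(h_*)=0$. Choose

$$\beta=\frac{v'(h_*)}{w'(h_*)}=\frac{2\psi'(h_*)}{t_*(2-\psi'(h_*))}.$$

Then $v-\beta w$ increases up to $h_*$ and decreases afterwards, so it is nonpositive on $(0,h_1]$. The inequality $\beta\ge2$ is equivalent to $\psi'(h_*)\ge2t_*/(1+t_*)=\psi(h_*)/h_*$, which holds by (5.1).

For $h>h_1$ we use $\Psi(h,t)\le\Psi(h,h)=1-t_*^2/h^2+\beta(1-h)$. This function decreases for $h\ge1$, so it suffices to check that $\Psi(h_1,h_1)\le0$. If $h_1=3/2$, this follows from $\beta\ge2$. Otherwise $\psi(h_1)=h_1$, and the first part of the proof applies. □

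Fix $K\in(2,K_*)$. By (2.5), the number $\kappa=4(K-1)/K^2-t_*^2$ is positive. Define

$$W(T,g)=\frac{K-1}{K}\,U(K)+\beta g^TT^{-1}g=(K-1)\,g^TT(K-T)^{-1}g+\beta g^TT^{-1}g.$$

**Lemma 5.2** *Let $T_+=D(T,Tg)$. Suppose that $K$ lies in the spectrum of neither $T$ nor $T_+$, and that their spectral subspaces for $(K,\infty)$ have the same finite dimension. Then, in the notation (2.4),*

$$W(T_+,g)-W(T,g)\le c^2\Psi(1/a,t)-\kappa r^2. \tag{5.2}$$

**Proof** Let $Z=r^2+KN(K)$, which is nonzero by Lemma 3.2. We first show that $Z<0$.

Suppose that $Z>0$. Take $u,v,T'$ as in the proof of Lemma 3.2, and put $w=(T-K)^{-1}v$. By (3.4), $v^Tw=u^Tv+KZ>0$. Hence $X=\mathrm{span}\{w\}\oplus v^\perp$, and

$$(T-K)w=v,\qquad(T'-K)w=-\frac{KZ}{u^Tv}\,v.$$

This decomposition is therefore orthogonal for the quadratic forms of both $T-K$ and $T'-K$. The two forms agree on $v^\perp$, while on $w$ the first is positive and the second is negative. So the positive index of $T'-K$ is one less than that of $T-K$. But $T'$ and $T_+$ have the same spectral subspace for $(K,\infty)$, which contradicts the hypothesis.

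Thus $Z<0$, and

$$\frac{KN(K)^2}{Z}=-\frac{(|Z|+r^2)^2}{K|Z|}\le-\frac{4r^2}{K}.$$

By (3.2) and (3.3),

$$W(T_+,g)-W(T,g)\le c^2-(t_*^2+\kappa)r^2+\beta c^2(1+t-2/a).$$

Since $r=c/t$, this is (5.2). □

We are now in a position to prove the converse of Theorem 4.2.

**Theorem 5.1** *Let Assumption A hold, and let the parameters be admissible with $\sigma_1\le1/7$. Suppose that the essential spectrum of $\nabla F(x)B_0^{-1}\nabla F(x)$ is contained in $(0,K_*)$ for every $x$ with $\|F(x)\|\le\|F_0\|+\epsilon$. Then Algorithm 1 either stops at the solution of (1.1) or converges to it. In the latter case there are integers $k_0\ge0$, $n_0\ge1$ and a number $\xi\in(0,1)$ such that*

$$\|F_{k+n_0}\|\le\xi\|F_k\|+\sum_{j=k}^{k+n_0-1}\epsilon_j,\qquad k\ge k_0. \tag{5.3}$$

**Proof** Suppose that the algorithm does not stop, and use the notation of Lemma 3.3. By (2.2), the hypothesis applies at $\bar x$. Since the essential spectrum is compact, $\lim_j\bar\theta_j<K_*$. Choose $K\in(2,K_*)$ larger than this limit and different from every $\bar\theta_j$.

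By Lemma 3.3 and the min-max principle, there is a $d>0$ such that, for large $k$, the spectra of $T_k$ and $T_k^+$ lie in

$$[\mu,\Lambda]\setminus(K-d,K+d). \tag{5.4}$$

Both operators then have exactly $\#\{j:\bar\theta_j>K\}$ eigenvalues above $K$, so Lemma 5.2 applies to $(T_k,g_k)$. By the resolvent identity, $W$ is bounded and Lipschitz continuous on the set of pairs $(T,g)$ with $\|g\|=1$ and the spectrum of $T$ in (5.4).

Let $a_k,r_k$ be the numbers (2.4) for $(T_k,g_k)$, and let $Q=|J|^{-1}J$, which is an orthogonal operator. We have $q_k=G_kF_k$, where $G_k=\int_0^1\nabla F(x_k+\tau\lambda_{k-1}F_k)\,d\tau\to J$. Also $\|p_k\|=O(\|F_k\|)$, and $\|F_k\|$ is bounded. It follows that

$$\frac{QF_k}{\|F_k\|}=g_k+o(1),\qquad\frac{Q(F(x_k+\lambda p_k)-F_k)}{\|F_k\|}=-\lambda\big(T_kg_k+O(\lambda)+o(1)\big) \tag{5.5}$$

as $k\to\infty$, uniformly for $0<\lambda\le1$. Taking $\lambda=\lambda_k$, we get

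$$\|g_{k+1}-g_k\|=O(\lambda_k)+o(1). \tag{5.6}$$

If $\lambda_k<1$, then $\lambda=\lambda_k/\rho$ was rejected, so the left-hand side of (2.1) is positive there. Insert (5.5), use $\|e+v\|\le1+e^Tv+\frac12\|v\|^2$ for the unit vector $e=QF_k/\|F_k\|$, and divide by $\lambda$. This yields

$$a_k\le\sigma_1+\sigma_2r_k+O(\lambda_k)+o(1). \tag{5.7}$$

The right-hand side of (5.2) is a continuous function of $(a,r)$ on the compact set $\mu\le a\le r\le\Lambda$. By Lemma 5.1, it is at most $-\kappa\mu^2$ where $a\le\sigma_1+\sigma_2r$. Hence it is at most $-\kappa\mu^2/2$ where $a\le\sigma_1+\sigma_2r+d'$, for some $d'>0$. Combining this with (5.6), (5.7) and $\|T_{k+1}-T_k^+\|\to0$, we find $\bar\lambda\in(0,1)$ and $k_0$ such that

$$W(T_{k+1},g_{k+1})\le W(T_k,g_k)-\kappa\mu^2/4\qquad\text{if }k\ge k_0\text{ and }\lambda_k<\bar\lambda.$$

As $W$ is bounded, there is an $n_0$ such that any $n_0$ consecutive iterations from $k_0$ on include one with $\lambda_k\ge\bar\lambda$. Now (2.2) gives (5.3) with $\xi=1-\sigma_1\bar\lambda$. Letting $k\to\infty$, we obtain $\|F(\bar x)\|\le\xi\|F(\bar x)\|$, so $F(\bar x)=0$. □

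In $R^n$ the spectral hypothesis is vacuous. In general it holds if $B_0-\nabla F(x)^2$ is compact for every $x$. Since $K_*>2$, it also holds without any compactness if $B_0\succeq\frac12M^2I$.

For linear systems the same argument gives constants that do not involve the dimension.

**Theorem 5.2** *Let the parameters be admissible with $\sigma_1\le1/7$. Let $F$ be affine with symmetric derivative $A$, and suppose that $\mu I\preceq AB_0^{-1}A\preceq\Lambda I$, where $0<\mu\le1\le\Lambda<K_*$. Then, as long as the algorithm has not stopped, (5.3) holds with $k_0=0$ and with $n_0,\xi$ depending only on $\mu,\Lambda,\sigma_1,\sigma_2,\rho$.*

**Proof** In the preceding proof we now have $A_k=A^2$ and $T_{k+1}=T_k^+$ for all $k\ge0$, and (5.5) holds without error terms. By Lemma 3.1, all spectra lie in $[\mu,\Lambda]$. Take $K=\frac12(\max\{2,\Lambda\}+K_*)$. Then the terms $o(1)$ in (5.6) and (5.7) vanish, and all remaining constants depend only on the quantities listed. □

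Fix admissible parameters. Consider affine maps $F$ on $R^n$ with symmetric derivative $A$, $I\preceq A\preceq\sqrt\Lambda\,I$, and starting points with $\|F_0\|\ge4\epsilon$. Let $\mathcal N(n,\Lambda)$ be the largest number of iterations that Algorithm 1 with $B_0=I$ needs on such problems to reach $\|F_k\|\le\frac12\|F_0\|$.

**Corollary 5.1** *Let $\sigma_1\le1/7$. If $1\le\Lambda<K_*$, then $\sup_n\mathcal N(n,\Lambda)<\infty$. If $\Lambda\ge K_*$, then $n\le\mathcal N(n,\Lambda)\le Cn$ for all $n\ge2$, with $C$ independent of $n$.*

**Proof** For $\Lambda<K_*$, Theorem 5.2 gives $\|F_{jn_0}\|\le\xi^j\|F_0\|+\epsilon$, which proves the first assertion. The lower bound in the second is Theorem 4.1.

The upper bound is the Frobenius norm argument of [2, 8]. In (2.3), put $g=F_k/\|F_k\|$, $u=T_kg$, $E_k=T_k^{-1}-I$ and $\delta=\frac12(1-\sigma_1-\sigma_2)$. If $\|g-u\|\le\delta$, then $\|g-u\|-1+\sigma_1+\sigma_2\|u\|\le0$, so the unit step is accepted. By (3.1), $E_{k+1}=PE_kP$, and therefore

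$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\frac{\|E_ku\|^2}{\|u\|^2}\le\|E_k\|_F^2-\frac{\|g-u\|^2}{\Lambda^2}.$$

Since $\|E_0\|_F^2\le n$, at most $n\Lambda^2/\delta^2$ iterations have $\lambda_k<1$. Once $j$ unit steps have been taken, (2.2) gives $\|F_k\|\le(1-\sigma_1)^j\|F_0\|+\epsilon$. □

## 6 Conclusion

The global convergence theorem of [8] depends on finite dimensionality in an essential way. Its hypotheses allow $n-1$ iterations with almost no progress in $R^n$ and, under (4.3), convergence to a nonsolution in $\ell^2$. For $\sigma_1\le1/7$, the spectral bound that excludes this behavior is exactly $K_*$. The constant $\sigma_2$, which makes the path of the iterates finite, thus also limits how far $B_0$ may underestimate $\nabla F^2$ on a subspace of large dimension.

Three questions remain. The examples exist for all admissible $\sigma_1,\sigma_2$, but we have not proved that $K_*$ is exact when $\sigma_1>1/7$. In Hilbert space, we have not decided the case where the top of the essential spectrum equals $K_*$. Finally, the example in Theorem 4.2 is slightly nonlinear, and we do not know whether the method can converge to a nonsolution of a linear equation satisfying Assumption A.

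## References

[1] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, 12 (1973) 223-245.

[2] J.E. Dennis, Jr. and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comput.*, 28 (1974) 549-560.

[3] R. Fletcher, A new approach to variable metric algorithms, *Comput. J.*, 13 (1970) 317-322.

[4] A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, *SIAM J. Numer. Anal.*, 24 (1987) 684-705.

[5] L.B. Horwitz and P.E. Sarachik, Davidon's method in Hilbert space, *SIAM J. Appl. Math.*, 16 (1968) 676-695.

[6] C.T. Kelley and E.W. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space, *SIAM J. Optim.*, 1 (1991) 146-150.

[7] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.*, 37 (1999) 152-172.

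[8] D. Li and M. Fukushima, A derivative-free line search and DFP method for symmetric equations with global and superlinear convergence, Technical Report 98010, Department of Applied Mathematics and Physics, Kyoto University, April 1998.

[9] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[10] R. Plastock, Homeomorphisms between Banach spaces, *Trans. Amer. Math. Soc.*, 200 (1974) 169-183.

[11] M.J.D. Powell, On the convergence of the variable metric algorithm, *J. Inst. Math. Appl.*, 7 (1971) 21-36.

[12] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Program.*, 34 (1986) 34-47.

[13] M.J.D. Powell, A new algorithm for unconstrained optimization, in *Nonlinear Programming*, J.B. Rosen, O.L. Mangasarian and K. Ritter, eds., Academic Press, New York, 1970, pp. 31-65. (Source of the symmetric correction that defines $A_k$ in Lemma 3.3.)

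[14] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, New York, 1978.

[15] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.*, 194 (2022) 159-190.

[16] J. Stoer, Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space, *Linear Algebra Appl.*, 28 (1979) 217-222.

[17] Y. Yuan, Convergence of DFP algorithm, *Sci. China Ser. A*, 38 (1995) 1281-1294.
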